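# KERNELS THAT MAKE LEAST SQUARES CROSS-VALIDATION OF A SCALAR WINDOW A CONVEX PROBLEM

Claude

*Autonomous unpublished manuscript*

The least squares cross-validation criterion of a kernel density estimate can have several local minima. Within a wide class of symmetric square integrable kernels on $\mathbb R^d$, we determine those for which the criterion, in the form used by Stone (1984), is unimodal in a scalar window $h$ for every sample of distinct points. For such a kernel the criterion is strictly convex in $h^{-\alpha}$, and the possible exponents are exactly $d/2<\alpha\le 2d/3$. The kernel must be unbounded, but it can be a compactly supported probability density. In that case, for every bounded density, the rule is asymptotically optimal and the selected window has relative error $O_P(n^{-d/(2d+8)})$. For each of Stone's kernels, the relative error fails to tend to zero for some bounded density.

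*Key words and phrases.* Kernel density estimate, window selection, cross-validation, local minima, convexity, singular kernel.

**1. Introduction.** Let $X_1,\dots,X_n$, $n\ge2$, be distinct points of $\mathbb R^d$, regarded as a sample from an unknown density $p$. Given a kernel $K$ and a window $h\in\mathbb R^d_+$, set

$$p_{nh}(x)=n^{-1}\sum_i K_h(x-X_i),\qquad K_h(x)=v_h^{-1}K(x/h),\qquad v_h=h_1\cdots h_d .$$

Products and quotients of vectors are taken coordinatewise. A *scalar* window has equal coordinates and is identified with a positive number.

The loss of the estimate is $L_{nh}=\int(p_{nh}-p)^2$. The cross-validation rule of Rudemo (1982) and Bowman (1984), in the version studied by Stone (1984), minimizes

$$M_{nh}=\int p_{nh}^2-\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j).$$

Stone considered symmetric, Hölder continuous, compactly supported kernels with $\int K=1$ and $\int K^2<2K(0)$. He proved that the loss at the global minimizer, divided by $\min_hL_{nh}$, tends to one almost surely whenever $p$ and its one-dimensional marginals are bounded.

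Two passing remarks in that paper are the starting point of this one. The first is that the kernel might be chosen to ease the numerical search for the minimum. The second is that nothing was known, in such generality, about the optimal window itself.

The main obstacle to a numerical search is the presence of several local minima. Hall and Marron (1991) analyzed their frequency through a Gaussian approximation, and Marron and Wand (1992) found them even in $EL_{nh}$. Savchuk, Hart and Sheather (2010) designed special kernels to stabilize cross-validation. Abadir and Lubrano (2024) replaced the criterion by an asymptotic approximation that can be minimized explicitly. For ridge regression, Stephenson, Frangella, Udell and Broderick (2021) showed that the cross-validation loss need not be unimodal, and gave conditions on the data under which it is.

We ask whether some kernel makes $M_{nh}$ unimodal *whatever the data*. This question does not seem to have been considered. For scalar windows such kernels exist, and they can be described completely. They also bear on the second remark: for suitable ones, the optimal window can be estimated with no smoothness assumption on $p$. The results are stated in Section 2 and proved in Sections 3–6.

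**2. Statement of the main results.** By a *kernel* we mean a real, symmetric, square integrable function $K$ with two properties:

- $K$ is continuous except possibly at the origin, and tends to zero at infinity.
- Its Fourier transform $\kappa(t)=\int e^{it\cdot x}K(x)\,dx$, taken in the $L^2$ sense, is continuous, tends to zero at infinity and has $\kappa(0)=1$.

The second property is automatic if $K$ is integrable with integral one. Set

$$R=\int K^2,\qquad \psi=(1-\kappa)^2,\qquad \phi=1-\psi=2\kappa-\kappa^2 .$$

Windows are scalar except in Theorem 3 and Lemma 1. A function $F$ is *unimodal* if $F(h')\le\max(F(h),F(h''))$ whenever $h<h'<h''$.

**THEOREM 1.** *For a kernel $K$ the following are equivalent.*

(i) *$M_{nh}$ is unimodal in $h$ for every sample of distinct points, of every size.*

(ii) *There is an $\alpha>0$ such that $M_{nh}$ is a strictly convex function of $h^{-\alpha}$ for every such sample.*

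(iii) *There is an $\alpha>0$ such that $\psi(ht)$ is a convex function of $h^{-\alpha}$ for every $t$, and*

$$\int(a-\phi)\le\int\kappa^2,\qquad\text{where}\quad a(t)=\lim_{h\to\infty}h^\alpha\phi(ht).\tag{1}$$

*The exponent $\alpha$ is unique and is the same in* (ii) *and* (iii).

By Lemma 3 below, the limit in (1) exists in $(0,\infty]$ and is at least $\phi$. A kernel satisfying these conditions will be called *convexifying, with exponent $\alpha$*.

**THEOREM 2.** (a) *A convexifying kernel with exponent $\alpha$ exists if and only if $d/2<\alpha\le2d/3$. For each such $\alpha$, one is given by*

$$\kappa_\alpha(t)=1-\sqrt{(1-|t|^{-\alpha})_+}.$$

(b) *Every convexifying kernel has $\limsup_{x\to0}|x|^{d/3}K(x)>0$. If it is radial, then $K(x)=c|x|^{\alpha-d}+b+o(1)$ as $x\to0$, with $c>0$ and $b\ge0$.*

(c) *For every $\alpha>d/2$ sufficiently close to $d/2$, some radial, compactly supported probability density is convexifying with exponent $\alpha$.*

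On the line, therefore, the kernel must have a pole $|x|^{-\beta}$ with $1/3\le\beta<1/2$.

The endpoint gives an explicit rule. Let $d=1$ and $\kappa=\kappa_{2/3}$, and let $\rho_n$ be the empirical characteristic function. The selected window is the unique root $h$ of

$$\int_{|t|<1/h}|t|^{-2/3}|\rho_n(t)|^2\,dt=\frac{\sqrt3\,\Gamma(1/3)}{n^2}\sum_{i\ne j}|X_i-X_j|^{-1/3}.\tag{2}$$

The endpoint also measures the cost of convexity. Among convexifying kernels whose transform equals one on the unit ball, $\kappa_{2d/3}$ has the least variance constant $R$. That constant is exactly twice the one obtained when the transform is the indicator of the ball.

The restriction to scalar windows cannot be removed.

**THEOREM 3.** *Let $d\ge2$. For every kernel there is a sample of distinct points for which $M_{nh}$, as a function on $\mathbb R_+^d$, has two local minima lying in different components of a sublevel set.*

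Now let $X_1,X_2,\dots$ be independent with density $p$. Let $\hat h_n$ be a measurable choice of a scalar window minimizing $M_{nh}$, with $\hat h_n=\infty$ if there is none. Write $\|\cdot\|$ for the $L^2$ norm, and set

$$p_h=K_h*p,\qquad J_{nh}=\|p_h-p\|^2+R/(nh^d).$$

**THEOREM 4.** *Let $K$ be convexifying, nonnegative and compactly supported, and let $p$ be bounded. Then $J_{nh}$ has a unique minimizer $h_n^*$, and $h_n^*=O(n^{-1/(d+4)})$. Moreover,*

$$\hat h_n/h_n^*-1=O_P\big((h_n^*)^{d/2}\big)=O_P\big(n^{-d/(2d+8)}\big),$$

*and with probability one*

$$\hat h_n/h_n^*\to1\qquad\text{and}\qquad L_{n\hat h_n}\big/\inf_hL_{nh}\to1 .$$

*Every minimizer of $EL_{nh}$ equals $h_n^*\{1+O((h_n^*)^{d/2})\}$.*

For $d=1$ the rate is $n^{-1/10}$. Hall and Marron (1987) obtained this rate for ordinary kernels and smooth densities, and van Es (1992) treated densities with jumps or kinks. For Stone's kernels, some assumption beyond boundedness is needed even for consistency.

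**THEOREM 5.** *Let $K$ satisfy Stone's conditions, listed in Section 1. There is a bounded density on the unit cube such that $\hat h_n/h_n\to1$ in probability holds for no nonrandom sequence $h_n$.*

The exact statements above concern the criterion with divisor $n^2$ and samples without ties. Theorem 4 compares windows for a given kernel. The most efficient nonnegative convexifying kernel is not determined here.

Three ideas in the proofs come from elsewhere. That quasiconvexity of sums forces convexity after a transformation is a theme of Debreu and Koopmans (1982). The lower bound for a sum over pairs of a positive definite function is the classical stability argument of statistical mechanics (Ruelle, 1969). The use of convexity to locate a random minimizer follows Hjort and Pollard (1993). Kernels with a power singularity have been used for a different purpose, interpolation in regression, by Belkin, Rakhlin and Tsybakov (2019).

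**3. Proof of Theorem 1.** The letters $c$ and $C$ denote positive constants that may change from line to line. The function $W=2K-K*K$ has transform $\phi$. It is square integrable, is continuous away from the origin and vanishes at infinity. For a sample $X$ put

$$F_X(h)=n^2M_{nh}=nR/v_h-\sum_{i\ne j}W_h(X_i-X_j).$$

Let $\mathcal C$ be the closure, under locally uniform convergence on $\mathbb R^d_+$, of the set of functions $\lambda F_X+b$. Here $\lambda\ge0$, $b$ is real, and $X$ is any sample of distinct points. Put $\omega(t)=\prod_j\{\sin(t_j/2)/(t_j/2)\}^2$.

**LEMMA 1.** *The set $\mathcal C$ is a convex cone, invariant under $F(h)\mapsto F(rh)$ for $r>0$. For all $t_0\in\mathbb R^d$ and $\delta>0$ it contains the functions*

$$1/v_h,\qquad \psi(ht_0),\qquad v_h^{-1}\int\kappa^2+\int\phi(ht)\,\omega(\delta t)\,dt .\tag{3}$$

PROOF. As $|z|\to\infty$, $F_{X\cup(Y+z)}\to F_X+F_Y$ locally uniformly. Repeating this gives combinations with nonnegative integer coefficients, hence rational ones, hence all nonnegative ones. Invariance follows from $F_X(rh)=r^{-d}F_{X/r}(h)$. Two points moving apart give $1/v_h$.

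Next let the $X_i$ be independent with bounded densities, not necessarily equal. Each $X_i-X_j$ has a square integrable density, so $E|F_X(h)|$ is locally bounded and $EF_X$ is continuous. Then $EF_X\in\mathcal C$. Otherwise the Hahn–Banach theorem would give a compactly supported signed measure whose integral is nonnegative on $\mathcal C$ and negative at $EF_X$, contrary to Fubini's theorem.

Take the $X_i$ identically distributed with characteristic function $\rho$, divide $EF_X$ by $n^2$, and let $n\to\infty$. After adding a constant we find that $\int\psi(ht)|\rho(t)|^2dt$ belongs to $\mathcal C$. Let the density be proportional to $e^{-\varepsilon|x|^2}(1+\cos t_0\cdot x)$. As $\varepsilon\to0$, the normalized measure $|\rho|^2dt$ converges weakly to the measure with mass $2/3$ at $0$ and mass $1/6$ at each of $\pm t_0$. Since $\psi$ is even, bounded and uniformly continuous, with $\psi(0)=0$, we obtain $\psi(ht_0)\in\mathcal C$.

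Finally, divide a cube of side $m\delta$ into $n=m^d$ cubes of side $\delta$, and put one uniform point in each. The characteristic functions $\chi_j$ of these points satisfy

$$\sum_{i\ne j}\chi_i(t)\overline{\chi_j(t)}=n^2\omega(m\delta t)-n\,\omega(\delta t).$$

Hence $(2\pi)^dn^{-1}EF_X$ equals the third function in (3) minus $\int\phi(ht/m)\omega(\delta t)\,dt$. The last integral tends locally uniformly to a constant as $m\to\infty$. ∎

In the rest of this section, members of $\mathcal C$ are restricted to scalar windows.

**LEMMA 2.** *If* (i) *holds, there is an $\alpha>0$ such that every member of $\mathcal C$ is convex in $h^{-\alpha}$.*

PROOF. Use the variable $z=-\log h$. Unimodality is preserved by limits, so every member of $\mathcal C$ is unimodal. By Lemma 1, $\mathcal C$ is invariant under translation in $z$, and therefore under convolution with smooth compactly supported probability densities.

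A smooth member with $F'(0)=0$ has $F''(0)\ge0$, since it has no strict local maximum. Let $F$ and $G$ be smooth members with $F'(0)>0>G'(0)$. Applying the last remark to $F/F'(0)+G/|G'(0)|$ gives

$$G''(0)/G'(0)\le F''(0)/F'(0).$$

Members of both kinds exist: take $F=e^{dz}$, and for $G$ take a smoothed translate $G_0$ of $\psi(e^{-z}t)$, $t\ne0$. So some real $\alpha$ lies between all the left sides and all the right sides.

Every smooth member then satisfies $F''\ge\alpha F'$ at $0$ and, by translation, everywhere. That is, $e^{-\alpha z}F'(z)$ is nondecreasing. In particular $G_0'(z)\le e^{\alpha z}G_0'(0)<0$ for $z<0$. Since $G_0$ is bounded, $\alpha>0$. Thus the smooth members are convex in $e^{\alpha z}$, and so are their limits. ∎

Given $\alpha$, write

$$\tau=h^{-\alpha},\qquad s=d/\alpha,\qquad \phi_\tau(t)=\phi(ht),$$

so that $h^{-d}=\tau^s$.

**LEMMA 3.** *Suppose $\psi(ht)$ is convex in $\tau$ for every $t$. Then, for $t\ne0$, $\phi_\tau(t)$ is concave and nondecreasing in $\tau$, and $\phi_\tau(t)/\tau$ increases to $a(t)$ as $\tau\downarrow0$. Furthermore,*

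$$0<\phi\le\min(a,1),\qquad \kappa=1-\sqrt{1-\phi},\qquad \phi/2\le\kappa\le\phi .$$

*Finally, $\phi(t)\ge c|t|^{-\alpha}$ for $|t|\ge1$, and $\alpha>d/2$.*

PROOF. The function $\tau\mapsto\phi_\tau(t)$ is concave, with limit $0$ at zero and limit $1$ at infinity. This gives the assertions about monotonicity and the bounds on $\phi$.

Along a ray from the origin $\psi$ is nondecreasing, so the set where $\kappa\ne1$ is a half-line. There $1-\kappa$ has the sign of its limit at infinity. Hence $1-\kappa=\sqrt\psi$, which gives the bounds on $\kappa$.

On a small sphere about the origin $\phi\ge1/2$, and $\phi(ht)\ge h^{-\alpha}\phi(t)$ for $h\ge1$. This proves the lower bound. Since $\kappa\in L^2$, it forces $2\alpha>d$. ∎

Clearly (ii) implies (i). If (i) or (ii) holds, all members of $\mathcal C$ are convex in $\tau$, with the exponent supplied by Lemma 2 or by (ii). We deduce (iii) for that exponent.

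The convexity of $\psi(ht)$ follows from Lemma 1. Put $D_\tau=2\phi_\tau-\phi_{2\tau}\ge0$. Apply convexity of the third function in (3) at $\tau=\varepsilon,\,1+\varepsilon,\,2+\varepsilon$:

$$\int(2\phi_{1+\varepsilon}-\phi_\varepsilon-\phi_{2+\varepsilon})(t)\,\omega(\delta t)\,dt\le\{\varepsilon^s+(2+\varepsilon)^s-2(1+\varepsilon)^s\}\int\kappa^2 .$$

The integrand on the left is nonnegative. Let $\varepsilon,\delta\to0$ and use Fatou's lemma to obtain

$$\int D_1\le(2^s-2)\int\kappa^2 .$$

Since $D_1$ is continuous and $D_1(0)=1$, we must have $s>1$. Now $a-\phi$ is the telescoping sum $\sum_{k\ge1}2^{k-1}D_{2^{-k}}$, and $\int D_\tau=\tau^s\int D_1$. Therefore

$$\int(a-\phi)=\frac1{2^s-2}\int D_1\le\int\kappa^2,$$

which is (1).

Conversely, assume (iii). The function $a$ is homogeneous of degree $-\alpha$, is at least $c|t|^{-\alpha}$, and by (1) is locally integrable. Hence $s>1$ and $\int(a-\phi)>0$. By scaling,

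$$\int(\tau a-\phi_\tau)=\tau^s\int(a-\phi).$$

Let $\Delta$ denote the second difference over three equally spaced positive values of $\tau$, and put $g=-\Delta\phi_\tau\ge0$. Since $\Delta$ annihilates $\tau a$,

$$0<\int g=\Delta(\tau^s)\int(a-\phi)\le\Delta(\tau^s)\int\kappa^2 .$$

In particular $g$ is integrable. Thus $-\Delta W_h(x)=(2\pi)^{-d}\int g(t)e^{-it\cdot x}dt$ almost everywhere, and by continuity for every $x\ne0$. For a sample of distinct points it follows that

$$(2\pi)^d\Delta F_X=n\,\Delta(\tau^s)\int\kappa^2+\int g\,\big(n^2|\rho_n|^2-n\big)\ \ge\ n^2\int g\,|\rho_n|^2 .$$

The right side is positive, because the analytic function $\rho_n$ vanishes only on a null set. As $F_X$ is continuous, it is strictly convex in $\tau$. This proves (ii).

The exponent is unique because $0<a<\infty$ almost everywhere. The proof of Theorem 1 is complete.

**4. Proof of Theorems 2 and 3.** Let $K$ be convexifying. From Section 3, $1<s<2$. By homogeneity, the set $\{a>y\}$ has measure $Ay^{-s}$ for some $A>0$. Lemma 3 and (1) give

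$$\frac A{s-1}=\int(a-1)_+\le\int(a-\phi)\le\int\kappa^2\le\int\Big(1-\sqrt{(1-a)_+}\Big)^2=A\,I(s),\tag{4}$$

where

$$I(s)=\int_0^1y^{-s}\{(1-y)^{-1/2}-1\}\,dy .$$

Thus $A<\infty$ and $(s-1)I(s)\ge1$. The product $(s-1)I(s)$ is strictly increasing. At $s=3/2$ the integrand has primitive $2(1-\sqrt{1-y})/\sqrt y$, so $I(3/2)=2$. Hence $s\ge3/2$, that is, $\alpha\le2d/3$.

Conversely, let $d/2<\alpha\le2d/3$. The function $\kappa_\alpha-\frac12|t|^{-\alpha}$ is integrable, and $|t|^{-\alpha}$ is the transform of a positive multiple of $|x|^{\alpha-d}$. So $\kappa_\alpha$ is the transform of a kernel. For this kernel $\phi_\tau=\min(\tau|t|^{-\alpha},1)$ is concave in $\tau$. The first and last inequalities in (4) are equalities, so (1) reduces to $(s-1)I(s)\ge1$, which holds. This proves (a).

Let $N_\delta$ be the centered normal density with covariance $\delta^2$ times the identity. For a convexifying kernel and $\delta\le1$, Lemma 3 gives

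$$\int KN_\delta=(2\pi)^{-d}\int\kappa(t)e^{-\delta^2|t|^2/2}dt\ge c\,\delta^{\alpha-d}\ge c\,\delta^{-d/3}.$$

This is impossible if $\limsup_{x\to0}|x|^{d/3}K(x)\le0$. If $K$ is radial, then $a$ is a positive multiple of $|t|^{-\alpha}$. The function $2\kappa-a=\kappa^2-(a-\phi)$ is integrable, with nonnegative integral. Fourier inversion now completes the proof of (b).

For (c), we first need a continuous, radial, compactly supported density $Q$ whose transform $q$ is radially nonincreasing. Let $G$ be the convolution with itself of a smooth, radially nonincreasing, compactly supported density. Then $G$ is radially nonincreasing and its transform $\hat G$ is nonnegative. Define the density $Q$ by $xQ(x)=-c\nabla G(x)$. Then $\nabla q(t)=-ct\hat G(t)$, so $q$ is radially nonincreasing, nonnegative and rapidly decreasing.

For $d/2<\alpha<d$ put

$$H=\int_0^1Q_{y^{1/\alpha}}\,dy,\qquad K=\tfrac34H+\tfrac14H*H .$$

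The density $H$ has compact support and is continuous away from the origin. Its transform $\eta$ satisfies

$$\eta(ht)=\tau\int_0^{1/\tau}q(y^{1/\alpha}t)\,dy .$$

Thus $\eta(t)=O(|t|^{-\alpha})$, so $H\in L^2$ and $K$ is a kernel. The right side has the form $\tau f(1/\tau)$ with $f$ concave, and so it is concave in $\tau$.

We have $\psi=w(\eta)^2$, where $w(u)=1-3u/4-u^2/4$. On $[0,1]$ the function $w^2$ is decreasing. It is also convex, because $w'^2+ww''\ge9/16-1/2$. Hence $\psi(ht)$ is convex in $\tau$. Moreover $a(t)=\frac32\int_0^\infty q(y^{1/\alpha}t)\,dy$, and so

$$\int\kappa^2-\int(a-\phi)=\int(2\kappa-a)=\frac12\int\eta^2-\frac3{2(s-1)}\int q .$$

Let $\alpha\downarrow d/2$. The last term stays bounded. On the other hand, $\eta(t)\ge c|t|^{-\alpha}$ for $|t|\ge1$, with $c$ independent of $\alpha$, so $\int\eta^2\to\infty$. Thus (1) holds for $\alpha$ near $d/2$, and (c) is proved.

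We next verify the two remarks following Theorem 2. If a convexifying kernel has $\kappa=1$ on the unit ball, then $\phi\ge\min(|t|^{-\alpha},1)$ by Lemma 3, and so $\kappa\ge\kappa_{2d/3}$. By (4), $\int\kappa_{2d/3}^2$ is twice the volume of the ball.

For $d=1$ and $\kappa=\kappa_{2/3}$, substitute $\phi_\tau=\tau|t|^{-2/3}-(\tau|t|^{-2/3}-1)_+$ in $F_X$. Equality holds throughout (4), so the diagonal terms cancel, leaving

$$2\pi M_{nh}=\int(\tau|t|^{-2/3}-1)_+|\rho_n(t)|^2dt-\tau\,\frac{\sqrt3\,\Gamma(1/3)}{n^2}\sum_{i\ne j}|X_i-X_j|^{-1/3}.$$

Differentiation gives (2). Its left side increases from $0$ to $\infty$ with $1/h$, since $|\rho_n|^2$ has mean value $1/n$.

To prove Theorem 3, let $K$ be any kernel. Choose $r$ and $u$ so that $\psi\ge0.9$ for $|t|\ge r$ and $\psi\le0.01$ for $|t|\le u\sqrt d$. Put $\varepsilon=0.01u^d$, and let $e_1,e_2$ be the first two coordinate vectors. By Lemma 1, $\mathcal C$ contains

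$$f(h)=\psi(Th_1e_1)+\psi(Th_2e_2)+3\psi(h)+\varepsilon/(Tv_h).$$

For large $T$, $f\le1.1$ at $(u/T,u,\dots,u)$ and at $(u,u/T,u,\dots,u)$.

On the other hand, $f\ge1.8$ if $|h|\ge r$ or $v_h\le\varepsilon/2T$. The same bound holds if $h_1=h_2$ and $|h|<r$, since then either $Th_1\ge r$ or $v_h\le r^d/T^2\le\varepsilon/2T$. So $f\ge1.8$ on the boundary of each of the two compact sets

$$\{h:\ |h|\le r,\ v_h\ge\varepsilon/2T,\ \pm(h_1-h_2)\ge0\},$$

and each has an interior point where $f\le1.1$. Approximate $f$ within $0.1$ on these sets by some $\lambda F_X+b$. The sample $X$ has the required property.

**5. Proof of Theorem 4.** Constants may now depend on $K$ and $p$. Since $K$ is a symmetric density with compact support,

$$c\min(|t|^4,1)\le\psi(t)\le C\min(|t|^4,1).\tag{5}$$

Let $U_n$ be the average of a symmetric square integrable function $f(X_i,X_j)$ over $i\ne j\le n$. Then $U_n$ is a reverse martingale. Its variance formula (Serfling, 1980, Chapter 5) and Doob's inequality give

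$$\Pr\Big(\sup_{n\ge m}|U_n-EU_n|\ge x\Big)\le\frac{4}{x^2}\Big(\frac{\zeta_1}m+\frac{\zeta_2}{m^2}\Big),\qquad m\ge2,\tag{6}$$

where $\zeta_1=\operatorname{Var}E[f(X_1,X_2)\mid X_1]$ and $\zeta_2=\operatorname{Var}f(X_1,X_2)$.

Write $J_{nh}=J_n(\tau)=B(\tau)+R\tau^s/n$, where

$$B(\tau)=(2\pi)^{-d}\int\psi(ht)|\rho(t)|^2dt$$

and $\rho$ is the transform of $p$. The function $B$ is convex and decreases from $\|p\|^2$ to $0$. Since $s>1$, $J_n$ has a unique minimizer $\tau_n>0$. Put $V_n=R\tau_n^s/n$, and note that $V_n\le J_n(\tau_n)\to0$.

**LEMMA 4.** *For $0<\varepsilon\le1/2$ and $n\ge N$,*

$$J_n((1\pm\varepsilon)\tau_n)-J_n(\tau_n)\ge c\varepsilon^2V_n,\qquad 1\le\tau_n/\tau_N\le(n/N)^2,\qquad h_n^*\le Cn^{-1/(d+4)}.$$

PROOF. The number $-sR\tau_n^{s-1}/n$ is a subgradient of $B$ at $\tau_n$. The first inequality therefore follows from the curvature of $\tau^s$. Monotonicity of subgradients shows that $\tau_n$ is nondecreasing and that $\tau_n^{s-1}/n$ is nonincreasing. Since $s\ge3/2$, this gives the second assertion, and it shows that $h_n^*$ is bounded.

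By (5) there is an $A>1$ with $\psi(A^{-1/\alpha}t)\le\psi(t)/2$ for $|t|\le1$. Restricting the integral to a small fixed ball, we get

$$s(A-1)V_n\ge B(\tau_n)-B(A\tau_n)\ge c\,(h_n^*)^4,$$

which is the third assertion. ∎

We have $EL_{nh}=J_{nh}-\|p_h\|^2/n$ and $\|p_h\|\le\|p\|$. The last assertion of the theorem follows from the convexity of $J_n$ and Lemma 4, with $\varepsilon$ a large multiple of $(h_n^*)^{d/2}$.

**LEMMA 5.** *Put $\hat\tau_n=\hat h_n^{-\alpha}$. There is a $c_0>0$ such that, for $0<\varepsilon\le1/2$ and $N\ge1$,*

$$\Pr\big(|\hat\tau_n/\tau_N-1|\ge\varepsilon\ \text{ for some $n$ with }N\le n-1\le(1+c_0\varepsilon)N\big)\le C(h_N^*)^d/\varepsilon^2 .$$

PROOF. Let $\tau=\tau_N$ and $\tau'=(1\pm\varepsilon)\tau$, with corresponding windows $h$ and $h'$. Put $G=J_N(\tau')-J_N(\tau)\ge c\varepsilon^2V_N$. Let $f=W_h-W_{h'}$, and let $U_n$ be the average of $f(X_i-X_j)$. Then $EU_n=B(\tau')-B(\tau)$, and

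$$\frac n{n-1}(M_{nh'}-M_{nh})=G+(U_n-EU_n)+R(\tau'^s-\tau^s)\Big(\frac1{n-1}-\frac1N\Big).$$

In the stated range of $n$, the last term has absolute value at most $Cc_0\varepsilon^2V_N$. This is at most $G/2$ if $c_0$ is small.

By Lemma 3, the transform $\phi_\tau-\phi_{\tau'}$ of $f$ has constant sign, and its absolute value is at most $\varepsilon\phi_\tau\le\varepsilon$. Consequently

$$\|f\|^2\le C\varepsilon^2NV_N\le CNG,$$

$$\|f*p\|^2\le\varepsilon|B(\tau')-B(\tau)|\le\varepsilon(G+C\varepsilon V_N)\le CG .$$

Since $p$ is bounded, $\zeta_1\le CG$ and $\zeta_2\le CNG$. By (6), $M_{nh'}>M_{nh}$ throughout the range and for both signs, except with probability at most $C/(N\varepsilon^2V_N)$. Off the exceptional event, convexity places the minimizer strictly between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$. ∎

Take $N=n-1$. Since $\tau_n/\tau_{n-1}=1+O(1/n)$ and $(h_n^*)^d\ge c/n$, Lemma 5 gives the rate in probability.

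Next fix $\varepsilon$, and let $N$ run through the integer parts of the powers of $1+c_0\varepsilon/2$. The ranges in Lemma 5 cover all large $n$, and the probabilities are summable by Lemma 4. Hence $\limsup|\hat\tau_n/\tau_n-1|\le C\varepsilon$ almost surely. As $\varepsilon$ is arbitrary, $\hat h_n/h_n^*\to1$ almost surely.

It remains to treat the loss. Put $\xi_i=K_h(\cdot-X_i)-p_h$ and $Z_{nh}=\|p_{nh}-p_h\|$. Since $p$ is bounded, $\|\xi_i\|^2=Rh^{-d}+O(1)$ uniformly. Thus

$$Z_{nh}^2=\frac R{nh^d}+\frac{n-1}nU_{nh}+O(1/n),\qquad L_{nh}=Z_{nh}^2+2Y_{nh}+B(\tau).$$

Here $U_{nh}$ is the average of $\langle\xi_i,\xi_j\rangle$ over $i\ne j$, and $Y_{nh}$ is the average of $\langle\xi_i,p_h-p\rangle$. Both have mean zero. For $U_{nh}$ we have $\zeta_1=0$ and $\zeta_2\le Ch^{-d}$, while the summands of $Y_{nh}$ have variance at most $CB(\tau)$. By (6) and Lemma 4, for each $\delta>0$,

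$$\Pr\Big(\sup_{n\ge N}(|U_{nh}|+|Y_{nh}|)\ge\delta J_{Nh}\Big)\le\frac C{\delta^2NJ_{Nh}}\le C\delta^{-2}N^{-d/(d+4)}.$$

Consider the grid of windows with $\tau=(1+\varepsilon)^j$, $j\ge0$. Sum the last bound over the $O(\log N)$ grid windows in $[(2N)^{-2},1]$, and then over $N=2^k$. It follows that almost surely, uniformly over the grid windows in $[n^{-2},1]$,

$$Z_{nh}^2=R/(nh^d)+o(J_{nh}),\qquad L_{nh}=(1+o(1))J_{nh}.\tag{7}$$

To interpolate, let $\tau\le\tau'\le(1+\varepsilon)\tau$. The difference $\psi(ht)-\psi(h't)$ is nonnegative and at most $\varepsilon\phi(ht)$. By convexity and (5), it is also at most $2\varepsilon\psi(2^{1/\alpha}ht)\le C\varepsilon\psi(ht)$. Since $\phi+\psi=1$ and $1-\kappa=\sqrt\psi$, we get

$$|\kappa(h't)-\kappa(ht)|\le C\varepsilon\,\kappa(ht)\{1-\kappa(ht)\}.$$

Therefore

$$\|p_{nh'}-p_{nh}\|\le C\varepsilon\,(Z_{nh}+\|p_h-p\|),\qquad J_{nh'}/J_{nh}=1+O(\varepsilon).$$

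Since $\varepsilon$ is arbitrary, $L_{nh}/J_{nh}\to1$ uniformly on $[n^{-2},1]$ and $J_{n\hat h_n}/\min_hJ_{nh}\to1$, both almost surely.

Finally, Lemma 3 shows that $Z_{nh}$ is nonincreasing in $h$, and that $\|p_h-p\|$ is nondecreasing and at most $\|p\|$. Also $L_{nh}^{1/2}\ge\big|Z_{nh}-\|p_h-p\|\big|$. By (7) at the two ends of the grid, $L_{nh}$ is eventually bounded away from zero for $h\notin[n^{-2},1]$. Since $\min_hJ_{nh}\to0$, the theorem follows.

**6. Proof of Theorem 5.** For a unit vector $\theta$, put $\Psi(y)=\psi(y^{-1/d}\theta)$ for $y>0$, and $\Psi(0)=1$. Let $\Psi_0$ be the greatest convex minorant of $\Psi$. It is continuous and nonnegative, equals one at zero and tends to zero at infinity. It is strictly decreasing wherever it is positive.

**LEMMA 6.** *For some $\theta$ there are $0<y_1<y_2$ and $\eta>0$ such that $\Psi_0>0$ and $\Psi\ge\Psi_0+\eta$ on $[y_1,y_2]$.*

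PROOF. Otherwise, for every $\theta$, $\Psi$ coincides with $\Psi_0$ up to its first zero. Choose $r$ so that $|\kappa|\le1/2$ for $|t|\ge r$. Every $\Psi$ is then convex and strictly decreasing on $[0,r^{-d}]$. So $\phi$ has a positive minimum on the sphere of radius $r$, and $\kappa(t)\ge\phi(t)/2\ge c|t|^{-d}$ outside it. Then $\int KN_\delta\to\infty$ as $\delta\to0$, which contradicts the boundedness of $K$. ∎

Fix this $\theta$. For $b\ge0$ let

$$g_b(y)=b\Psi(y)+y,\qquad e_b(y)=g_b(y)-\min g_b .$$

The minimum of $g_b$ equals that of $b\Psi_0(y)+y$, and it is at most $b$. We obtain three facts.

- On $[y_1,y_2]$ we have $e_b\ge\max(b\eta,\,y_1-b)$, which is bounded away from zero uniformly in $b$.
- On $[y_1,\infty)$ we have $e_0\ge y_1$.
- For a large $b_0$ we have $e_{b_0}\ge1$ on $[0,y_2]$, because $\Psi\ge\Psi_0(y_2)>0$ there while $\Psi$ tends to zero at infinity.

Let $\mathcal P$ be the set of densities on the unit cube that are bounded by $2$. It is complete in the $L^1$ metric. The densities $p_0$ with $\sup p_0<2$ are dense in it. Fix one of them and a small $\gamma_0>0$, and put

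$$\lambda=\gamma_0^2\|p_0\|^2/(2b_0),\qquad T=(\lambda n/R)^{1/d},\qquad y=(Th)^{-d}.$$

For $0\le\gamma\le\gamma_0$, let $p$ be the density proportional to $p_0(x)(1+\gamma\cos T\theta\cdot x)$, and let $b=b_0\gamma^2/\gamma_0^2$. For large $n$, $p$ belongs to $\mathcal P$ and is within $2\gamma_0$ of $p_0$.

**LEMMA 7.** *Let $\hat y_n=(T\hat h_n)^{-d}$. Then $e_b(\hat y_n)\to0$ in probability, uniformly in $\gamma$.*

PROOF. Let $\rho$ and $\rho_0$ be the transforms of $p$ and $p_0$. Up to an error tending to zero in $L^1$,

$$|\rho(t)|^2=|\rho_0(t)|^2+\tfrac14\gamma^2\{|\rho_0(t+T\theta)|^2+|\rho_0(t-T\theta)|^2\}.$$

For fixed $t$, $\psi(h(T\theta+t))-\psi(hT\theta)\to0$ uniformly in $h$, because $\psi$ is continuous and has a limit at infinity. Hence, uniformly in $h$ and $\gamma$,

$$EM_{nh}+\|p\|^2=\lambda g_b(y)+\|K_h*p_0-p_0\|^2+o(1).\tag{8}$$

The middle term on the right is nonnegative, and it tends to zero uniformly for $y$ bounded away from zero.

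Let $w$ be bounded and symmetric, with compact support. For $h^d\ge n^{-3/2}$, the average of $w_h(X_i-X_j)$ has bounded mean and variance $O(n^{-1/2})$, uniformly over $\mathcal P$. Take $w=W$, and also take $w$ to be the indicator of a large ball. Apply Chebyshev's inequality on a geometric grid of $O(\log n)$ windows running from $n^{-3/(2d)}$ to $n$.

Between adjacent grid windows, $|W_{h'}-W_h|$ is at most a multiple of the rescaled indicator $w_h$. The multiple tends to zero as the grid ratio tends to one. For $h\ge n$, $|M_{nh}|\le Cn^{-d}$. Thus

$$\sup_{h^d\ge n^{-3/2}}|M_{nh}-EM_{nh}|\to0\quad\text{in probability, uniformly over }\mathcal P.\tag{9}$$

The expected number of pairs contributing to $M_{nh}$ for some $h^d\le n^{-3/2}$ is $O(n^{1/2})$. So, with probability tending to one, $M_{nh}>0$ for all these $h$. But for large $n$ the minimum of $M_{nh}$ is negative and is attained, since $R<2K(0)$. The lemma now follows from (8) and (9). ∎

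By Lemma 7 and the three facts above, $\Pr(y_1\le\hat y_n\le y_2)\to0$ uniformly in $\gamma$. Moreover $\Pr(\hat y_n<y_1)$ tends to one at $\gamma=0$ and to zero at $\gamma=\gamma_0$. This probability is continuous in $\gamma$. For large $n$, therefore, some $\gamma$ makes both $\Pr(\hat y_n<y_1)$ and $\Pr(\hat y_n>y_2)$ exceed $1/3$.

Put $r_0=(y_2/y_1)^{1/d}>1$, which depends only on $K$. Let $\mathcal U_N$ be the set of $p\in\mathcal P$ such that, for some $n\ge N$ and $u>0$,

$$\Pr(\hat h_n<u)>1/3\qquad\text{and}\qquad\Pr(\hat h_n>r_0u)>1/3 .$$

This set is open, and we have just shown that it is dense. By Baire's theorem some $p$ lies in every $\mathcal U_N$. For this $p$, no nonrandom sequence $h_n$ satisfies $\hat h_n/h_n\to1$ in probability.
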